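\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{propo}[theorem]{Proposition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\block}{\texttt{block}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\vars}{\mathit{vars}}
\newcommand{\go}{\mathit{go}}
\newcommand{\sel}{\mathit{sel}}
\newcommand{\blk}{\mathit{blk}}
\newcommand{\kL}{\mathsf{L}}
\newcommand{\kM}{\mathsf{M}}
\newcommand{\kR}{\mathsf{R}}
\newcommand{\kW}{\mathsf{W}}
\newcommand{\snap}{P^{\sharp}}

\title{An Exact Reduction for Left-based Termination of Nicely Moded,
Input-Consuming Logic Programs with \block\ Declarations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
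We give an exact method for verifying termination of logic programs with
\block\ declarations under left-based derivations, a model of the selection
rule of Prolog. Smaus, Hill and King gave a sufficient condition for their
\emph{well fed} programs. We assume only that the program is finite, that
program and query are permutation nicely moded, and that their left-based
derivations are input-consuming. We then construct a pure definite program
that terminates under some selection rule if and only if all left-based
derivations of the original program are finite. This yields a necessary and
sufficient criterion in terms of a Herbrand model and a level mapping. The pure
program may be infinite, but it is finite in the well fed case and in the
permutation simply moded case. The method covers test-and-generate programs in
which an infinite generator is stopped only by the test.
\end{abstract}

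\section{Introduction}

Prolog normally resolves the atoms of a query from left to right. A \block\
declaration changes this by suspending an atom until some of its arguments are
non-variable. For example, a test can be written in front of a generator, so
that it examines each piece of a candidate solution as soon as the piece is
produced. Termination then depends both on the declarations and on the textual
order of the atoms. Smaus, Hill and King~\cite{SHK} model this behaviour by
\emph{left-based} derivations. Atoms that have been suspended, and their
descendants, may be resolved in any order. Any other atom has to wait until it
is the leftmost selectable one.

The main theorem of~\cite{SHK} concerns \emph{well fed} programs. These obey a
discipline of modes and types, and each atom either stands behind all its
producers or is \emph{robust}, that is, terminates however it is scheduled. The
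theorem says that the left-based derivations of such a program are finite if
the program, reordered so that producers come first, terminates under the
left-to-right rule. This condition is not necessary. Later work has given
necessary and sufficient criteria~\cite{BERS,S04}, but for classes of
derivations that ignore the textual order. We know of no such criterion for
left-based derivations.

Here we replace the theorem of~\cite{SHK} by an equivalence. We consider a
finite program $P$ and a query $Q$ that are permutation nicely moded and whose
left-based derivations are \emph{input-consuming}, meaning that no step
instantiates the input of the selected atom. Well fed programs and queries have
both properties. From $P$ and $Q$ we construct a pure definite program $\snap$,
the \emph{snapshot program}. Theorem~\ref{main} states that all left-based
derivations of $P\cup\{Q\}$ are finite if and only if $\snap$ terminates under
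some selection rule. Three aspects of this result deserve comment.

(a) It is exact. In particular, it accounts for a consumer that stops its own
producer by failing. Example~\ref{path-ex} is a small search program that
terminates for this reason. Neither the theorem of~\cite{SHK} nor the criteria
of~\cite{BER,BERS,S04} can prove its termination.

(b) It needs no types, no robustness assumption, and no condition on where an
atom is placed. Even so, it includes the earlier method. Under the hypotheses
of the theorem of~\cite{SHK}, the snapshot program terminates under the
left-to-right rule once producers are put first (Theorem~\ref{ld}).

(c) The construction works clause by clause. If $P$ and $Q$ are permutation
simply moded, a clause with $n$ body atoms gives $n+3$ clauses of the same
shape. There is no interpreter and no list of suspended atoms. Consequently,
termination can always be proved by assigning levels to single ground atoms.
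Non-variable terms in output positions are removed beforehand by
specialisation. This can make the program infinite, although it does not do so
for well fed programs.

The construction rests on the observation that two moments suffice to describe
a finite left-based derivation, however often its atoms were suspended and
woken. One is the last moment at which an atom was selected in the ordinary
left-to-right manner, and the other is the end. The snapshot program describes
the bindings at these two moments. The modes ensure that every such description
can be turned back into a derivation.

Section~\ref{prelims} fixes the notation and proves the observation just made.
Section~\ref{modes} collects what we need about three classes of moded
programs. Section~\ref{snapshots} contains the construction and the main
theorem, and Section~\ref{ld-sec} its left-to-right version.
Section~\ref{related} reviews related work, and Section~\ref{discussion}
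discusses the assumptions. The longer proofs are in the Appendix.

\section{Basic Concepts and Notation}\label{prelims}

\subsection{Derivations and Their Trees}

We use the standard notions of SLD-resolution~\cite{A97}. The given program $P$
is finite. Each step uses a fresh copy of a clause, and derivations are
identified up to renaming. A finite derivation need not be maximal. An
\textbf{LD-derivation} always selects the leftmost atom. A derivation is
\textbf{fair} if it is finite or each of its atoms is eventually selected. A
\textbf{selection rule} chooses an atom in the last query of every finite
derivation whose last query is non-empty.

A syntactic object is \textbf{linear} if no variable occurs in it twice. A term
is \textbf{flat} if it is a variable or a function symbol applied to distinct
variables. Constants count as function symbols.

The \textbf{tree} $S$ of a derivation of $P\cup\{Q\}$ has a root whose children
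are the atoms of $Q$. When an atom is selected, its node becomes
\textbf{resolved} and receives the body atoms of the clause copy as children.
The other non-root nodes are \textbf{open}. For a finite derivation, $S[v]$
denotes the atom at node $v$ with all the most general unifiers (MGUs) of the
derivation applied. Every node counts as its own \textbf{descendant}. The
\textbf{textual order} $<$ is the depth-first, left-to-right preorder on nodes.
Thus the last query lists the atoms $S[v]$ of the open nodes in textual order.

\subsection{Modes}

Each argument position is either an input or an output position. In
$p(\vect s,\vect t)$, the vector $\vect s$ is the input and $\vect t$ is the
output.

\begin{defi}[permutation nicely and simply moded~\cite{AL95,SHK}]
Let $B=p_1(\vect s_1,\vect t_1),\dots,p_n(\vect s_n,\vect t_n)$. The query $B$
is \textbf{permutation nicely moded} if $\vect t_1,\dots,\vect t_n$ is linear
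and there is a strict total order $\prec$ on $\{1,\dots,n\}$ such that
$\vect t_j$ shares a variable with $\vect s_i$ only if $j\prec i$. A clause
$p(\vect t_0,\vect u)\leftarrow B$ is permutation nicely moded if $B$ is, and
$\vect t_0$ shares no variable with $\vect t_1,\dots,\vect t_n$. If in addition
$\vect t_1,\dots,\vect t_n$ consists of variables, the query or clause is
\textbf{permutation simply moded}. A program has either property if all its
clauses do.
\end{defi}

We fix one such order for $Q$ and for each clause, and call it the \textbf{data
order}. On the tree of a derivation, $\prec$ denotes the depth-first preorder
in which siblings are taken in data order. We write $P_\prec$ and $Q_\prec$ for
$P$ and $Q$ with the atoms rearranged in data order.

A step is \textbf{input-consuming}~\cite{S99} if its MGU can be chosen to leave
the input of the selected atom unchanged. A derivation is input-consuming if
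all its steps are.

\subsection{\block\ Declarations and Left-based Derivations}

The \block\ declaration of a predicate $p$ is a set of expressions
$p(b_1,\dots,b_n)$ with each $b_i$ equal to \texttt{?} or \texttt{-}. An atom
is \textbf{blocked} if, for one of these expressions, it has variables in all
positions marked \texttt{-}. Otherwise it is \textbf{selectable}. A derivation
is \textbf{delay-respecting} if it selects only selectable atoms.

\begin{defi}[left-based~\cite{SHK}]
The \textbf{blocked prefix} of a query is its longest prefix consisting of
blocked atoms. An atom of a query in a derivation is \textbf{waiting} if it
descends from an atom in the blocked prefix of that query or of an earlier one.
A delay-respecting derivation is \textbf{left-based} if every selected atom is
waiting or is the leftmost selectable atom of its query.
\end{defi}

\begin{figure}[t]
\hrule\medskip
\begin{minipage}[t]{0.5\textwidth}
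\small
\begin{verbatim}
:- block distinct(-).
distinct([]).
distinct([X|Xs]) :-
  absent(Xs,X), distinct(Xs).

:- block absent(-,?).
absent([],X).
absent([Y|Ys],X) :-
  differ(X,Y), absent(Ys,X).
\end{verbatim}
\end{minipage}%
\begin{minipage}[t]{0.5\textwidth}
\small
\begin{verbatim}
:- block walk(-,?).
walk(X,[X]).
walk(X,[X|Z]) :- edge(X,Y), walk(Y,Z).

:- block edge(-,?).
edge(u,v).    % for each edge (u,v)

:- block differ(-,?), differ(?,-).
differ(u,v).  % for distinct vertices u,v
\end{verbatim}
\end{minipage}

\medskip
The second positions of \texttt{walk} and \texttt{edge} are output positions.
All others are input positions.
\caption{Enumerating the paths without repeated vertices in a finite graph}
\label{path-fig}
\medskip\hrule
\end{figure}

\begin{example}\label{path-ex}
The program in Fig.~\ref{path-fig} and the query
\texttt{distinct(Z), walk(a,Z)} are permutation simply moded. The input of each
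head is a linear vector of flat terms, and a selectable atom is non-variable
wherever that input is. Hence all delay-respecting derivations are
input-consuming. We prove in Ex.~\ref{path-proof} that all left-based
derivations are finite.

Now suppose that there are edges from \texttt{a} to \texttt{b} and back. Then
$P_\prec\cup\{Q_\prec\}$ has an infinite LD-derivation, which selects only
variants of \texttt{walk(a,Z)}, \texttt{edge(a,Y)}, \texttt{walk(b,Z)} and
\texttt{edge(b,Y)}. Left-based derivations select each of these atoms too. So
no condition on the selected atom alone can admit all left-based derivations
and exclude this infinite one.
\end{example}

The next lemma identifies the two moments mentioned in the introduction. It
does not depend on modes.

\begin{lemma}\label{moments}
A finite, non-empty left-based derivation has a last step that selects a
non-waiting atom. Let $\ell$ be the node selected in this step and $S$ the tree
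just before it. Then
\begin{enumerate}
\item $S[w]$ is blocked for every open node $w<\ell$ of $S$;
\item every node $w>\ell$ of $S$ is open in $S$;
\item every later step selects a descendant of an open node $w<\ell$ of $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first step selects a non-waiting atom, so $\ell$ exists. It is the leftmost
selectable atom, which gives (1).

The waiting atoms of a query form a prefix of it. Hence, in any step, all atoms
to the left of the selected one are waiting. If a node $w>\ell$ had been
selected earlier, then $\ell$ or one of its ancestors would have stood to the
left of $w$ at that time, and $\ell$ would be waiting. This gives (2).

Let $U$ be the set of open nodes $w<\ell$ of $S$. These are exactly the waiting
nodes when $\ell$ is selected. Suppose a later step selects an atom that does
not descend from $U$. This atom is waiting. So, at or before that step, there
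is a first query after the selection of $\ell$ that has a waiting atom not
descending from $U$. All such atoms lie in the blocked prefix of that query,
and so do the descendants of $U$, which are to their left. Hence the step from
that query selects a non-waiting atom. This contradicts the choice of $\ell$.
\end{proof}

\section{Mode Conditions for the Reduction}\label{modes}

\subsection{Permutation Simply Moded Programs}

In this subsection, $P$ and $Q$ are permutation simply moded, and $P$ may be
infinite. A variable of a clause is \textbf{idle} if it occurs neither in the
input of the head nor in the output of a body atom. A variable of $Q$ is idle
if it occurs in no output position. The following is a version, for trees, of
the known persistence of simple modes~\cite{AL95,SHK}.

\begin{lemma}\label{shape}
Let $S$ be the tree of a finite input-consuming derivation of $P\cup\{Q\}$. The
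MGUs can be chosen idempotent and such that
\begin{enumerate}
\item they bind no idle variable and no output variable of an open node;
\item for each open node $v$, every variable in the input of $S[v]$ is idle or
is an output variable of an open node $w\prec v$.
\end{enumerate}
A further step is input-consuming if and only if the input of the selected atom
is an instance of the input of the clause head.
(\emph{Proof in the Appendix})
\end{lemma}

We always choose the MGUs in this way. Let $\bot$ be a new constant. Ground
terms are built from $\bot$ and the function symbols of $P$ and $Q$. For an
atom $a$, we obtain $a^\bot$ by replacing \emph{all} variables with $\bot$. For
a clause or query $C$, we obtain $C_\bot$ by replacing the \emph{idle}
variables with $\bot$. An atom is \textbf{silent} if it has $\bot$ in every
output position.

\begin{defi}[labelling]
A \textbf{labelling} of the tree $S$ assigns a ground atom $\lambda(v)$ to each
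non-root node $v$, subject to two conditions. The labels of the children of the
root form an instance of $Q_\bot$. If $v$ is resolved with clause $C$, then the
labels of $v$ and its children form an instance of $C_\bot$.
\end{defi}

A labelling may contain more function symbols than the derivation has computed.
Part (3) of the next lemma says when it does not.

\begin{lemma}\label{label}
Let $S$ be the tree of a finite input-consuming derivation of $P\cup\{Q\}$.
\begin{enumerate}
\item The map $v\mapsto S[v]^\bot$ is a labelling, and it gives silent labels
to the open nodes.
\item For every labelling $\lambda$ and non-root node $v$, the atom
$\lambda(v)$ is an instance of $S[v]$.
\item If $v$ is open and $\lambda(w)$ is silent for all open $w\prec v$, then
$\lambda(v)$ and $S[v]^\bot$ have the same input.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) follows from Lemma~\ref{shape}(1). Since the clause copies are renamed
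apart, a labelling $\lambda$ is given by a single ground substitution $\gamma$.
It maps idle variables to $\bot$ and unifies each resolved atom with the head
of its clause. By induction on the steps, $\gamma$ unifies the two atoms of
each step, and so $\sigma\gamma=\gamma$ for the idempotent MGU $\sigma$ of that
step. Hence $\lambda(v)=S[v]\gamma$, which gives (2). Under the hypothesis of
(3), Lemma~\ref{shape}(2) shows that $\gamma$ maps every variable in the input
of $S[v]$ to $\bot$.
\end{proof}

\subsection{Permutation Nicely Moded Programs}

Now let $P$ and $Q$ be permutation nicely moded. We make them permutation
simply moded by moving the non-variable parts of output terms into the
predicate names.

A \textbf{pattern} for $p$ is a linear vector $\vect d$ of terms for the output
positions of $p$, taken up to renaming. Let $\vect x$ list its variables from
left to right. We introduce a predicate $p_{\vect d}$ and call
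$p(\vect s,\vect d\{\vect x/\vect r\})$ the \textbf{expansion} of
$p_{\vect d}(\vect s,\vect r)$. Conversely, $p_{\vect d}(\vect s,\vect x)$ is
the \textbf{contraction} of $p(\vect s,\vect d)$. To obtain the \block\
declaration of $p_{\vect d}$, take that of $p$ and discard each expression that
has \texttt{-} in a position where $\vect d$ is non-variable. In the remaining
expressions, keep the marks of the input positions and mark all outputs
\texttt{?}. An atom and its contraction are then both blocked or both
selectable.

Let $C=p(\vect t_0,\vect u)\leftarrow B$ be a clause such that some instance of
$\vect u$ is an instance of $\vect d$. As $\vect d$ is linear, requiring
$\vect u\sigma$ to be an instance of $\vect d$ merely prescribes the function
symbols at certain positions of the terms $y\sigma$, for $y\in\vars(C)$. Let
$y\nu$ be the linear term that has exactly the prescribed symbols, with fresh
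variables for each $y$. Then
\begin{equation}\tag{$*$}
\vect u\sigma\text{ is an instance of }\vect d
\quad\Longleftrightarrow\quad
C\sigma\text{ is an instance of }C\nu .
\end{equation}
Let $C_{\vect d}$ be the clause whose head is the $p_{\vect d}$-atom with
expansion $p(\vect t_0,\vect u)\nu$ and whose body is the contraction of
$B\nu$. Since $\nu$ maps distinct variables to variable-disjoint linear terms,
$C\nu$ is permutation nicely moded. Hence $C_{\vect d}$ is permutation simply
moded, with the data order of $C$.

\begin{defi}[contracted program]
Let $\hat Q$ be the contraction of $Q$. The program $\hat P$ is the least set
that contains all clauses $C_{\vect d}$ for every predicate $p_{\vect d}$
occurring in $\hat Q$ or in a clause body of $\hat P$.
\end{defi}

Although $\hat P$ may be infinite, each predicate has finitely many clauses,
and the bodies are no longer than those of $P$. If $P$ and $Q$ are permutation
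simply moded, then $\hat P$ is just the part of $P$ reachable from $Q$, with
the predicates renamed.

\begin{lemma}\label{contract}
Suppose all left-based derivations of $P\cup\{Q\}$ are input-consuming. Then so
are those of $\hat P\cup\{\hat Q\}$, and the former are exactly the expansions
of the latter. The same holds with ``delay-respecting'' in place of
``left-based''.
(\emph{Proof in the Appendix})
\end{lemma}

\subsection{Permutation Robustly Typed Programs}

We call $P$ and $Q$ a \textbf{robustly typed pair} if, in the terminology
of~\cite{SHK}, both are permutation robustly typed, and $P$ is input-linear and
has input selectability. A predicate is \textbf{robust} if all delay-respecting
derivations of robustly typed atomic queries using it are finite. These notions
serve only for the comparison with~\cite{SHK}. We need the following facts
about a robustly typed pair, which are found in Subsecs.~3.4, 5.1 and 5.2 of
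that paper.

\begin{itemize}
\item[(R1)] $P$ and $Q$ are permutation nicely moded. Argument positions are
classified as \emph{free} or \emph{bound}. The output positions of $Q$ and of
clause bodies hold flat terms, and the free ones hold variables. A variable
that fills a bound output position of a head also fills a bound input position
of that head or a bound output position of the body.
\item[(R2)] All delay-respecting derivations of $P\cup\{Q\}$ are
input-consuming.
\item[(R3)] In each non-empty query of such a derivation, the first atom in
data order is selectable.
\item[(R4)] Let $b$ be an atom with a robust predicate in a query of such a
derivation. If descendants of $b$ are selected infinitely often, then so are
descendants of some atom $a\prec b$ of that query.
\end{itemize}

\begin{propo}\label{finite}
If $P$ and $Q$ are a robustly typed pair, then $\hat P$ is finite.
\end{propo}

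\begin{proof}
We show that every pattern that arises consists of flat terms and has variables
in the free positions. There are finitely many such patterns. Those of $Q$ have
this form by (R1). If $\vect d$ has this form, then $y\nu$ is always flat, and
it is non-variable only if $y$ fills a bound output position of the head. By
(R1) and the modes, such a $y$ either does not occur in the body outputs, or
occurs there just once and fills a bound position. Hence the outputs of $B\nu$
have the required form.
\end{proof}

\section{Termination and Snapshots}\label{snapshots}

In this section, $P$ and $Q$ are permutation nicely moded and all left-based
derivations of $P\cup\{Q\}$ are input-consuming. By Lemma~\ref{contract}, we
may work with $\hat P$ and $\hat Q$ instead. All trees below are trees of
derivations of $\hat P\cup\{\hat Q\}$.

\subsection{The Snapshot Program}

We first express the \block\ declarations by pure clauses. Let $p$ be a
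predicate of $\hat P$ or $\hat Q$ whose declaration has $m$ expressions, and
let $J_j$ be the set of input positions marked \texttt{-} in the $j$th of them.
Let $\vect x$ be a vector of distinct variables, one for each input position.
The \textbf{guard} predicates are defined by
\[
\begin{array}{ll}
\blk_p(\vect x\{x_i/\bot\mid i\in J_j\}) & (1\le j\le m),\\
\sel_p(\vect x)\leftarrow
  \mathit{ok}_{p,1}(\vect x),\dots,\mathit{ok}_{p,m}(\vect x),\\
\mathit{ok}_{p,j}(\vect x)\leftarrow \mathit{nv}(x_i)
  & (1\le j\le m,\ i\in J_j),\\
\mathit{nv}(f(y_1,\dots,y_r)) & (f/r\text{ a function symbol of $P$ or $Q$}).
\end{array}
\]
For $a=p(\vect s,\vect t)$ we write $\sel(a)$ and $\blk(a)$ for
$\sel_p(\vect s)$ and $\blk_p(\vect s)$. A ground guard \textbf{holds} if it
follows from these clauses. The following fact is immediate. By
Lemma~\ref{shape}, it applies to the atom $S[v]$ of any open node $v$.

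\begin{itemize}
\item[(G)] Let $a$ be an atom without $\bot$ whose outputs are variables. Then
$a$ is selectable if and only if $\sel(a^\bot)$ holds. It is blocked if and
only if $\blk(a^\bot)$ holds, and also if and only if $\blk$ holds for some
ground instance of $a$.
\end{itemize}

Each predicate $p$ gets four versions, called \textbf{kinds}. For
$a=p(\vect s,\vect t)$, $a'=p(\vect s',\vect t')$ and
$\mathsf K\in\{\kL,\kM,\kR\}$, we write $\mathsf K(a,a')$ for the atom
$p^{\mathsf K}(\vect s,\vect t,\vect s',\vect t')$, and $\kW(a')$ for
$p^{\kW}(\vect s',\vect t')$. We call $a$ the \textbf{early} and $a'$ the
\textbf{late} component. They describe one node at the two moments of
Lemma~\ref{moments}. Kind $\kM$ marks the path from the root to $\ell$, and
kinds $\kL$ and $\kR$ mark the other nodes before and after $\ell$. Kind $\kW$
describes what the waiting atoms do between the two moments.

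A prime on a clause or query renames every variable $y$ to a new variable $y'$.
For $B=b_1,\dots,b_n$ and $1\le k\le n$, put
\[
B^{k}=\kL(b_1,b_1'),\dots,\kL(b_{k-1},b_{k-1}'),\ \kM(b_k,b_k'),\
\kR(b_{k+1},b_{k+1}'),\dots,\kR(b_n,b_n').
\]

\begin{defi}[snapshot program]
For each predicate $p$, let $e=p(\vect x,\bot,\dots,\bot)$ and
$a=p(\vect x,\vect y)$ be its most general silent atom and its most general
atom. The \textbf{snapshot program} $\snap$ of $P$ and $Q$ has no \block\
declarations. Its clauses, which we call \textbf{rules}, are the guard clauses
and the following. For each clause $C$ of $\hat P$ defining $p$, where
$C_\bot=h\leftarrow B$ and $B=b_1,\dots,b_n$:
\begin{align}
\kL(h,h')&\leftarrow \sel(h),\sel(h'),\
   \kL(b_1,b_1'),\dots,\kL(b_n,b_n') \tag{S1}\\
\kM(h,h')&\leftarrow \sel(h),\sel(h'),\ B^{k}
   \qquad(1\le k\le n) \tag{S2}\\
\kM(e,h')&\leftarrow \sel(e),\sel(h'),\
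   \kR(b_1',b_1'),\dots,\kR(b_n',b_n') \tag{S3}\\
\kW(h')&\leftarrow \sel(h'),\ \kW(b_1'),\dots,\kW(b_n') \tag{S4}
\end{align}
For each predicate $p$:
\begin{gather}
\kL(e,a')\leftarrow \blk(e),\ \kW(a') \tag{S5}\\
\kR(e,e') \tag{S6}\\
\kW(e') \tag{S7}
\end{gather}
For each position $k$ of $\hat Q$:
\begin{equation}
\go\leftarrow(\hat Q_\bot)^{k} \tag{S8}
\end{equation}
Rules (S1)--(S4) are \textbf{proper}. Each stands for one step with the
clause~$C$.
\end{defi}

The snapshot program is finite whenever $\hat P$ is. In any case, each of its
predicates has finitely many rules.

\begin{example}
For the recursive clause of \texttt{walk} and $k=2$, rule (S2) is
\[
\begin{array}{l}
\mathit{walk}^{\kM}(X,[X|Z],X',[X'|Z'])\leftarrow
\sel_{\mathit{walk}}(X),\ \sel_{\mathit{walk}}(X'),\\
\qquad\qquad \mathit{edge}^{\kL}(X,Y,X',Y'),\
\mathit{walk}^{\kM}(Y,Z,Y',Z').
\end{array}
\]
\end{example}

A \textbf{proof tree} for a ground atom is a finite tree of ground atoms with
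that root, in which each node and its children form an instance of a specified
rule. A \textbf{skeleton} (cf.~\cite{DM93}) is a finite or infinite tree of
renamed-apart rules. Its root has head $\go$, and each node has one child for
each body atom. Every non-root node contributes an equation between its head
and the corresponding body atom of its parent. The skeleton is
\textbf{consistent} if every finite set of its equations is unifiable. The
\textbf{weight} of a proof tree or skeleton is the number of nodes that use
proper rules.

\begin{lemma}\label{forward}
If $P\cup\{Q\}$ has a left-based derivation with $N$ steps, $1\le N<\infty$,
then $\go$ has a proof tree of weight $N$.
\end{lemma}

\begin{proof}
Let $T$ be the final tree of the derivation, and take $\ell$ and $S$ from
Lemma~\ref{moments}. By Lemma~\ref{label}(1), $\lambda_1(v)=S[v]^\bot$ and
$\lambda_2(v)=T[v]^\bot$ are labellings of $S$ and $T$ that are silent on the
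respective open nodes. Label the root with $\go$. Label each other node $v$ of
$S$ with $\mathsf K(\lambda_1(v),\lambda_2(v))$, where $\mathsf K=\kM$ on the
path to $\ell$, $\mathsf K=\kL$ for the other nodes $v<\ell$, and
$\mathsf K=\kR$ for $v>\ell$.

The root uses (S8). By Lemma~\ref{moments}(2), the resolved nodes of $S$ have
kind $\kL$ or $\kM$, and they use (S1) or (S2). The node $\ell$ uses (S3), with
its children $w$ in $T$ labelled $\kR(\lambda_2(w),\lambda_2(w))$. By
Lemma~\ref{moments}(2,3), all nodes of kind $\kR$ are still open in $T$, so
they can use (S6). An open node $v<\ell$ of $S$ uses (S5). Below it we attach
the subtree of $T$ rooted at $v$, with each node $w$ labelled
$\kW(\lambda_2(w))$. These nodes use (S4) if they are resolved in $T$, and (S7)
otherwise.

The guards $\blk$ hold by Lemma~\ref{moments}(1) and (G). The guards $\sel$
hold by (G), because each atom was selectable when it was selected, and
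non-variable inputs stay non-variable. Attaching proof trees for the guards
completes the tree. It has one proper rule for each resolved node of $T$.
\end{proof}

The converse is the main step. A skeleton records only two moments and gives no
schedule. To recover one, we always consider the $\prec$-first atom that is
still to be resolved. By Lemma~\ref{label}(3), this atom already has all the
input that the skeleton claims for it, so the derivation never gets stuck.

\begin{lemma}\label{backward}
If $\snap$ has a consistent skeleton of weight $N\le\infty$, then $P\cup\{Q\}$
has a left-based derivation with $N$ steps.
(\emph{Proof in the Appendix})
\end{lemma}

\subsection{The Exact Reduction}

\begin{theorem}\label{main}
Let $P$ be a finite program with \block\ declarations and $Q$ a query, both
permutation nicely moded, such that all left-based derivations of $P\cup\{Q\}$
are input-consuming. The following are equivalent.
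\begin{itemize}
\item[(a)] Every left-based derivation of $P\cup\{Q\}$ is finite.
\item[(b)] Every fair derivation of $\snap\cup\{\go\}$ is finite.
\item[(c)] For some selection rule, every derivation of $\snap\cup\{\go\}$ via
that rule is finite.
\item[(d)] There are a Herbrand model $I$ of $\snap$ and a map $|.|$ from
ground atoms to $\mathbb N\cup\{\infty\}$ with $|\go|<\infty$ and the following
property. If $A\leftarrow A_1,\dots,A_n$ is a ground instance of a rule,
$|A|<\infty$ and $A_1,\dots,A_n\in I$, then $|A|>|A_i|$ for every $A_i$ that is
not a guard.
\end{itemize}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). In an infinite fair derivation every atom is resolved, so
the rules used form an infinite skeleton. Any finite set of its equations is
unified by the substitution accumulated in a long enough prefix of the
derivation. By K\"onig's Lemma the skeleton has an infinite branch. The rules
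that are not proper form a non-recursive program in which chains of calls have
bounded length, so this branch uses proper rules infinitely often.
Lemma~\ref{backward} now gives an infinite left-based derivation.

(b)$\Rightarrow$(c). The rule that selects an oldest atom produces only fair
derivations.

(c)$\Rightarrow$(d). The SLD-tree of $\go$ for the given rule is finitely
branching, and hence finite. A proof tree for $\go$ with $n$ nodes yields a
refutation with $n$ steps via any selection rule: resolve each selected atom
with the rule specified at its node, and note that the ground atoms of the tree
provide a unifier. So the proof trees for $\go$ have bounded height. Let $I$ be
the least Herbrand model, which consists of the atoms that have a proof tree.
Let $|A|$ be the supremum of the heights of the proof trees for $A$, or $0$ if
there is none. Then $|\go|<\infty$, and $|A|\ge|A_i|+1$ for every ground
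instance $A\leftarrow A_1,\dots,A_n$ whose body is true in $I$.

(d)$\Rightarrow$(a). All atoms in a proof tree for $\go$ belong to $I$. Hence
levels decrease strictly along each branch until a guard is reached, and nodes
other than guards have depth at most $|\go|$. Since the bodies in $\hat P$ have
bounded length, the weights of these proof trees are bounded. By
Lemma~\ref{forward}, so are the lengths of the finite left-based derivations,
and there can be no infinite one.
\end{proof}

By (R1), (R2) and Prop.~\ref{finite}, the theorem applies to every robustly
typed pair, whether well fed or not, and $\snap$ is then finite. We now use it
on the program of Ex.~\ref{path-ex}.

\begin{example}\label{path-proof}
Let the graph in Fig.~\ref{path-fig} have $n\ge1$ vertices. The \emph{elements}
of a ground term $[x|l]$ are $x$ followed by the elements of $l$, and other
terms have none. Let $\#l$ be the number of elements of $l$. Two terms are
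\emph{compatible} if one of them is $\bot$ or they are distinct vertices. Let
$I$ contain the guards that hold, and all other ground atoms subject to these
restrictions:
\[
\begin{array}{ll}
\kL(\mathit{differ}(x,y),\_) & x\text{ and }y\text{ are compatible};\\
\kL(\mathit{absent}(l,x),\_) & x\text{ is compatible with each element of }l;\\
\kL(\mathit{distinct}(l),\_) & \text{the elements of $l$ are pairwise compatible};\\
\kM(\mathit{walk}(x,l),\mathit{walk}(x',l')) &
  \text{no element of $l$ is $\bot$, and }\#l'\le\#l+1;\\
\kR(\mathit{walk}(x,l),\mathit{walk}(x',l')) & l=l'=\bot .
\end{array}
\]
This is a model. Rules (S1) preserve the first three restrictions, and in (S5)
the guard implies them. Rules (S2) preserve the fourth, since the guard gives
$x\ne\bot$. In (S3) we have $l=\bot$ and $\#l'=1$. Rule (S6) satisfies the
fifth.

Let $m(A)$ be the sum of $\#l$ over the list arguments $l$ in the components of
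$A$. These are the second argument of \textit{walk} and the first arguments of
\textit{absent} and \textit{distinct}. Give $A$ the level $0$ if its kind is
$\kR$, $m(A)$ if its kind is $\kW$, and $m(A)+1$ if its kind is $\kL$ or $\kM$.
In (S1), (S2) and (S4), the levels decrease because $m$ does. In (S3) and (S5),
they decrease because of the kinds.

Finally, consider (S8) with its body true in $I$. If $k=1$, then $Z=Z'=\bot$.
If $k=2$, the elements of $Z$ are pairwise compatible and differ from $\bot$,
so $\#Z\le n$ and $\#Z'\le n+1$. Thus $|\go|=2n+3$ satisfies (d), and all
left-based derivations are finite. Here a property of the test bounds the level
of the generator, against the direction of the data flow.
\end{example}

The next example shows why the late component is recorded.

\begin{example}
In the following program, \texttt{g} and \texttt{h} have an output position,
and the other predicates have an input position.
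{\small
\begin{verbatim}
  :- block c(-).      :- block d(-).    :- block t(-).    g(f(Y)) :- h(Y).
  c(f(Y)) :- d(Y).    d(a) :- d(a).     t(b).             h(a).
\end{verbatim}
}
\noindent
In the query \texttt{c(X), t(X), g(X)}, the first atom stands before its
producer and loops on the answer \texttt{f(a)} of that producer. Nevertheless,
all left-based derivations are finite. After the first step, \texttt{t(f(Y))}
is selectable but cannot be resolved, so \texttt{h(Y)} is never selected. If
the clause for \texttt{g} is replaced by the fact \texttt{g(f(a))}, there is an
infinite left-based derivation. In both programs only the first step selects a
non-waiting atom, so the early components do not distinguish them.
\end{example}

\section{Termination and LD-Derivations}\label{ld-sec}

Most termination techniques are designed for LD-derivations. By
Theorem~\ref{main}(c), they may be applied to $\snap$ with the body atoms in
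any order. Let $\snap_\prec$ be the version in which each body lists its guards
first and then its other atoms in data order. We show that this one order
already covers the termination theorems of~\cite{SHK}.

An atom of a query or clause body is in a \textbf{safe position} if all atoms
that precede it in data order stand to its left. If $P$ and $Q$ are
\textbf{well fed}~\cite[Subsec.~5.2]{SHK}, then they are a robustly typed pair,
and each atom of $Q$ or of a clause body is in a safe position or has a robust
predicate. The main theorem of~\cite{SHK} derives termination of left-based
derivations from hypothesis (ii) below.

\begin{theorem}\label{ld}
Let $P$ and $Q$ be as in Theorem~\ref{main}. If all LD-derivations of
$\snap_\prec\cup\{\go\}$ are finite, then so are all left-based derivations of
$P\cup\{Q\}$. This premise holds in each of the following cases:
\begin{itemize}
\item[(i)] all delay-respecting derivations of $P\cup\{Q\}$ are input-consuming
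and finite;
\item[(ii)] $P$ and $Q$ are well fed, and all LD-derivations of
$P_\prec\cup\{Q_\prec\}$ are finite.
\end{itemize}
(\emph{Proof in the Appendix})
\end{theorem}

Case (i) covers the programs shown to terminate by the theorem on
non-speculative programs in~\cite[Subsec.~4.2]{SHK}. It also covers those shown
to terminate in~\cite{BER,BERS}, provided that the \block\ declarations enforce
input-consuming derivations. The premise of Theorem~\ref{ld} is not necessary
for termination. For the cyclic graph in Ex.~\ref{path-ex}, the predicate
$\mathit{walk}^{\kM}$ loops when it is run first. This is why
Theorem~\ref{main} allows other selection rules.

\section{Related Work}\label{related}

The closest work is that of \textbf{Smaus}, \textbf{Hill} and
\textbf{King}~\cite{SHK}. We take from them the model of left-based derivations
and the aim of reducing their termination to that of a program without delays.
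Their target program is simpler than ours, since it is just $P_\prec$. However,
it discards the effect of tests on generators, and it has to be accompanied by
proofs of robustness.

\textbf{Bossi}, \textbf{Etalle} and \textbf{Rossi}~\cite{BER} give a sufficient
criterion for termination of all input-consuming derivations of nicely moded
programs. Together with \textbf{Smaus}~\cite{BERS}, they give a necessary and
sufficient one for simply moded programs. Rules (S4) and (S7) are a ground form
of their semantics of partial derivations. \textbf{Smaus}~\cite{S04} extends
the characterisation to local derivations and to derivations whose selected
atoms have a given property. Example~\ref{path-ex} shows that a property of the
selected atom cannot capture left-based derivations. Nor are the derivations in
that example local, since the test is resumed while newer atoms are pending.
The survey~\cite{PRS} compares the various classes of terminating programs.

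\textbf{Naish}~\cite{N14} encodes variables by extra function symbols and lets
delayed atoms succeed, so that floundering is described by the success set of a
pure program. The constant $\bot$ and the guard in (S5) follow this idea.
Floundering is independent of the selection rule, whereas we have to represent
the textual order and unfinished computations. This is the purpose of the kinds
and of the two components. Keeping one copy of the state for each round of a
schedule is also the basis of the sequentialisation of concurrent programs by
\textbf{Lal} and \textbf{Reps}~\cite{LR}. There the number of rounds is bounded
by assumption. Here two copies describe every finite left-based derivation.

\textbf{Ruggieri}~\cite{R01} shows for arbitrary definite programs that some
selection rule terminates exactly if the fair ones do. Condition (d) is, apart
from the treatment of guards, the boundedness condition of \textbf{Pedreschi}
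and \textbf{Ruggieri}~\cite{PR04}, which characterises programs and queries
with finitely many refutations. Thus the implications from (b) to (c) and from
(c) to (d) are theirs. What is new is the snapshot program and the equivalence
with (a).

The compiling control technique of \textbf{Bruynooghe}, \textbf{De~Schreye} and
\textbf{Krekels}~\cite{BDK}, revisited by \textbf{Nys} and
\textbf{De~Schreye}~\cite{ND}, also translates coroutining programs into
ordinary ones. It relies on first finding a finite abstract description of the
conjunctions that arise. Our construction needs no such analysis. The
contraction in Sec.~\ref{modes} is an instance of the renaming used in partial
deduction~\cite{LB}.

\section{Discussion and Open Problems}\label{discussion}

For finite, permutation nicely moded programs and queries whose left-based
derivations are input-consuming, we have reduced left-based termination exactly
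to termination of a pure program. By Lemmas~\ref{forward} and~\ref{backward},
the reduction also preserves the number of steps: the lengths of the finite,
non-empty left-based derivations are precisely the weights of the proof trees
for $\go$.

Neither assumption on the modes can simply be dropped from this construction.
Take the clause \texttt{p(s(X)) :- p(X)} with an input position and no \block\
declaration. The query \texttt{p(Y)} loops by instantiating its input, while
$\go$ fails finitely. Next take \texttt{cp(s(X),s(Y)) :- cp(X,Y)} with the
declaration \texttt{cp(-,?)} and the second position as output. The circular
query \texttt{cp(X,Y), cp(Y,X)} admits no step, while rules (S1) and (S2) give
an infinite fair derivation of $\go$. We leave open whether a similar
construction exists for circular modes.

There are two further limits. First, finiteness of $P$ excludes built-ins
defined by infinitely many facts, although the implication from (d) to (a)
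remains valid for them, with the same proof. Secondly, left-based derivations
leave the order of waiting atoms unspecified. For a system that fixes this
order, the conditions of Theorem~\ref{main} remain sufficient but need not be
necessary. An exact reduction for such a system is a subject for future work.

\appendix
\section{Proofs}

\noindent\textbf{Lemma~\ref{shape}} (the shape of input-consuming derivations
of permutation simply moded programs).

\begin{proof}
We use induction on the number of steps. For the empty derivation, (1) and (2)
hold by definition. Suppose they hold for $S$, and consider a step that
resolves $S[v]=p(\vect s,\vect x)$ with $p(\vect t_0,\vect u)\leftarrow B$. By
(1) and (2), $\vect x$ consists of distinct variables that do not occur
in~$\vect s$.

If the step is input-consuming, then $\vect s$ is an instance of $\vect t_0$.
Conversely, let $\vect t_0\sigma_1=\vect s$, where $\sigma_1$ binds only
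variables of $\vect t_0$, and put $\sigma_2=\{\vect x/\vect u\sigma_1\}$. Then
$\sigma=\sigma_1\sigma_2$ is a unifier that leaves $\vect s$ unchanged. Every
unifier $\gamma$ satisfies $\sigma_1\gamma=\gamma$ and $\sigma_2\gamma=\gamma$,
so $\sigma$ is an idempotent MGU. This proves the last claim of the lemma.

The MGU $\sigma$ binds only variables of $\vect t_0$ and $\vect x$, so (1) is
preserved. Each variable of $B\sigma=B\sigma_1$ or of $\vect u\sigma_1$ occurs
in $\vect s$, is idle, or is an output variable of a child of $v$. In the input
of a child, the last case arises only for children that are earlier in data
order. As the open nodes $w\prec v$ precede all children of $v$, (2) holds for
these children. The input of another open node $w$ changes only if it contains
a variable of $\vect x$. In that case $v\prec w$, so the children of $v$ and
the open nodes before $v$ all precede $w$. Hence (2) holds for $w$ as well.
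\end{proof}

\noindent\textbf{Lemma~\ref{contract}} (contraction preserves derivations).

\begin{proof}
Let $\hat\xi$ be a finite input-consuming derivation of $\hat P\cup\{\hat Q\}$
whose expansion $\xi$ is a derivation of $P\cup\{Q\}$. By Lemma~\ref{shape},
every atom in a query of $\hat\xi$ has distinct variables as outputs, so it is
the contraction of its expansion. Hence the same atoms are selectable, and the
same atoms are waiting, in $\xi$ and $\hat\xi$.

Consider an atom $p(\vect s,\vect d)$ in the last query of $\xi$ and a clause
$C=p(\vect t_0,\vect u)\leftarrow B$. Any unifier $\theta$ of this atom and the
head makes $\vect u\theta$ an instance of $\vect d$. So if a unifier exists,
then $C_{\vect d}$ is defined, and by ($*$), $C\theta$ is an instance of
$C\nu$. Therefore the atom can be resolved with $C$ if and only if
$C_{\vect d}$ is defined and the atom can be resolved with $C\nu$, and the two
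resolvents are variants. Expansion commutes with substitutions and is injective
on $p_{\vect d}$-atoms, so two such atoms have the same unifiers as their
expansions. It follows that the steps extending $\xi$ are exactly the
expansions of the steps extending $\hat\xi$.

If the step extending $\xi$ is input-consuming, then $\vect s=\vect t_0\theta$
for some unifier $\theta$. So $\vect s$ is an instance of $\vect t_0\nu$, and
by Lemma~\ref{shape} the step extending $\hat\xi$ is input-consuming. Both
claims now follow by induction on the number of steps.
\end{proof}

\noindent\textbf{Lemma~\ref{backward}} (a consistent skeleton of weight $N$
gives a left-based derivation with $N$ steps).

\begin{proof}
Delete the guards from the skeleton, and merge each node that uses (S5) with
its child of kind $\kW$. Call the result $T$. A node of $T$ is \emph{proper} if
it uses a proper rule, \emph{old} if it uses (S1) or (S2), and \emph{resting}
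if it uses (S5). A merged node may be both resting and proper. A
\emph{frontier} node is a node that is not old and whose parent is old or is
the root. It uses (S3), (S5) or (S6). The form of the rules gives the following
facts.

\begin{itemize}
\item[(T1)] The nodes of kind $\kM$ form a path that starts at a child of the
root. Either it consists of infinitely many old nodes, or it ends in the only
node that uses (S3). We call that node $\ell$.
\item[(T2)] The parent of an old node, of a resting node or of $\ell$ is old or
is the root. Every proper node other than $\ell$ and the old nodes descends
from a resting node.
\item[(T3)] If $w$ is a frontier node, $v$ is old or is $\ell$, and $w<v$, then
$w$ is resting.
\item[(T4)] If $\ell$ exists, then $w<\ell$ for every resting node $w$.
\end{itemize}

For (T3), note that $w$ is not an ancestor of $v$. Where the paths to $w$ and
$v$ separate, the sibling leading to $v$ has kind $\kL$ or $\kM$. So the
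sibling leading to $w$ has kind $\kL$, and hence so does $w$. For (T4), the
highest ancestor of $w$ of kind $\kL$ is a left sibling of a node of
kind~$\kM$.

We build a left-based derivation that resolves only proper nodes, each with the
clause from which its rule was obtained. The tree $S$ of this derivation is
then a finite initial part of $T$. Being left-based, the derivation is
input-consuming, so Lemma~\ref{label} applies at every stage.

At each stage, choose a ground unifier of the finitely many equations of the
skeleton that belong to the nodes of $S$ and to the subtrees of their guards.
Under this unifier all those guards hold. Let $\lambda_1(v)$ and $\lambda_2(v)$
be the early and late components at $v$. Then $\lambda_2$ is a labelling of
$S$. If only old nodes are resolved in $S$, then $\lambda_1$ is also a
labelling of $S$. For an open proper node $v$, the atom $\lambda_2(v)$ is an
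instance of the head of its clause and, by Lemma~\ref{label}(2), of $S[v]$. So
these two atoms unify, and we only have to check that each node we choose may
be selected.

\medskip\noindent
\textbf{Part 1} (resolving the old nodes and $\ell$). Suppose that only old
nodes have been resolved. Then every open node is old or a frontier node. If
some open node is old, let $v$ be the $\prec$-first such node. Otherwise, (T2)
shows that all old nodes are resolved. By (T1), $\ell$ then exists and is open,
and we put $v=\ell$.

In both cases, all open nodes $w\prec v$ are frontier nodes, so their labels
$\lambda_1(w)$ are silent. By Lemma~\ref{label}(3), $\lambda_1(v)$ and
$S[v]^\bot$ have the same input. Since $\sel(\lambda_1(v))$ holds, $S[v]$ is
selectable by (G).

Let $w$ be the leftmost selectable open node, so that $w\le v$. If $w$ were a
frontier node other than $v$, it would be resting by (T3). Then
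$\blk(\lambda_1(w))$ would hold, and $S[w]$ would be blocked by
Lemma~\ref{label}(2) and (G). Hence $w$ is old, or $w=v=\ell$. We resolve $w$,
which is a left-based step.

If there are infinitely many old nodes, this continues forever, and
$N=\infty$. Otherwise we resolve all old nodes and then $\ell$. When $\ell$ is
selected, it is the leftmost selectable atom, and by (T2) and (T4) all resting
nodes are open and to its left. From then on, all their descendants are
waiting.

\medskip\noindent
\textbf{Part 2} (resolving the remaining proper nodes). As long as some open
node is proper, let $v$ be the $\prec$-first such node. Each open node
$w\prec v$ uses (S6) or (S7), so $\lambda_2(w)$ is silent. Since
$\sel(\lambda_2(v))$ holds, $S[v]$ is selectable by Lemma~\ref{label}(3) and
(G). By (T2), it is waiting. So resolving $v$ is a left-based step.

Only the root and the proper nodes have children in $T$. Hence the construction
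stops only when every proper node has been resolved, and it makes $N$ steps.
\end{proof}

\noindent\textbf{Theorem~\ref{ld}} (the reduction to LD-derivations).

\begin{proof}
Reordering the bodies and selecting the leftmost atom amounts to a selection
rule for $\snap$. So the first claim follows from Theorem~\ref{main}.

In both (i) and (ii), all delay-respecting derivations of $P\cup\{Q\}$ are
input-consuming; in (ii) this is (R2). By Lemma~\ref{contract}, we may identify
them with those of $\hat P\cup\{\hat Q\}$. Suppose that $\zeta$ is an infinite
LD-derivation of $\snap_\prec\cup\{\go\}$. In its tree, delete the guards and
merge nodes as in the previous proof. Then $\zeta$ visits the nodes in
increasing data order, without skipping any. At each node it proves the guards
before it continues. Since the other rules are non-recursive, it uses proper
rules infinitely often.

We claim that resolving the proper nodes in the same order, with their clauses,
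gives a delay-respecting derivation $\eta$ of $\hat P\cup\{\hat Q\}$. Suppose
$\eta$ has reached the tree $S$, and $v$ is the next proper node. Take a ground
instance of the substitution accumulated by $\zeta$ once the guards of $v$ are
proved. The late components form a labelling $\lambda_2$ of $S$. Every open
node $w\prec v$ has been visited and has used (S6) or (S7), so $\lambda_2(w)$
is silent. By Lemma~\ref{label}(3) and (G), $S[v]$ is selectable. By
Lemma~\ref{label}(2), it unifies with the head of its clause. This proves the
claim. As $\eta$ is infinite, we have a contradiction in case (i).

Now assume (ii). The tree of $\eta$ has an infinite branch $\beta$. Every
visited node precedes some node of $\beta$ in data order. So it lies on
$\beta$, or it descends from a sibling $u\prec v$ of a node $v$ on $\beta$.

\medskip\noindent
\textbf{Case 1:} some non-root node $v$ on $\beta$ is not in a safe position of
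its clause body or query. Then its predicate is robust. From the selection of
$v$ onwards, $\eta$ selects infinitely many descendants of $v$, and no
descendant of an open node $w\prec v$. This contradicts (R4).

\medskip\noindent
\textbf{Case 2:} all non-root nodes on $\beta$ are in safe positions. Suppose
some visited non-root node uses neither (S1) nor (S2), and let $w$ be the first
such node. No node on $\beta$ has kind $\kR$ or uses (S3), because such nodes
have finite subtrees. So if $w$ is on $\beta$, it uses (S5). Otherwise $w$
descends from a sibling $u\prec v$ of a node $v$ on $\beta$. Their parent was
visited before $w$, so it uses (S1), (S2) or (S8), and $v$ has kind $\kL$ or
$\kM$. Since $v$ is in a safe position, $u<v$. Hence $u$ and $w$ have kind
$\kL$, and again $w$ uses (S5).

Let $S$ be the tree that $\eta$ has reached when $w$ is visited. Take a ground
instance of the substitution accumulated by $\zeta$ once the guard $\blk$ at
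$w$ is proved. The early components form a labelling of $S$, so $S[w]$ is
blocked by Lemma~\ref{label}(2) and (G). But $w$ is the $\prec$-first open node
of $S$, which contradicts (R3).

Thus every visited non-root node is proper, and $\eta$ always selects the
$\prec$-first open node. Expanding its queries and writing them in data order
gives an infinite LD-derivation of $P_\prec\cup\{Q_\prec\}$, contrary to (ii).
\end{proof}

\begin{thebibliography}{99}

\bibitem{A97} K.~R. Apt. \emph{From Logic Programming to Prolog}. Prentice
Hall, 1997.

\bibitem{AL95} K.~R. Apt and I.~Luitjes. Verification of logic programs with
delay declarations. In \emph{Proc.\ AMAST'95}, LNCS 936, pages 66--90.
Springer, 1995.

\bibitem{BER} A.~Bossi, S.~Etalle and S.~Rossi. Properties of input-consuming
derivations. \emph{Theory and Practice of Logic Programming} 2(2):125--154,
2002.

\bibitem{BERS} A.~Bossi, S.~Etalle, S.~Rossi and J.-G. Smaus. Termination of
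simply moded logic programs with dynamic scheduling. \emph{ACM Transactions on
Computational Logic} 5(3):470--507, 2004.

\bibitem{BDK} M.~Bruynooghe, D.~De~Schreye and B.~Krekels. Compiling control.
\emph{Journal of Logic Programming} 6:135--162, 1989.

\bibitem{DM93} P.~Deransart and J.~Ma{\l}uszy\'nski. \emph{A Grammatical View
of Logic Programming}. MIT Press, 1993.

\bibitem{LR} A.~Lal and T.~Reps. Reducing concurrent analysis under a context
bound to sequential analysis. \emph{Formal Methods in System Design}
35(1):73--97, 2009.

\bibitem{LB} M.~Leuschel and M.~Bruynooghe. Logic program specialisation
through partial deduction: Control issues. \emph{Theory and Practice of Logic
Programming} 2(4--5):461--515, 2002.

\bibitem{N14} L.~Naish. Transforming floundering into success. \emph{Theory and
Practice of Logic Programming} 14(2):215--238, 2014. arXiv:1207.6816.

\bibitem{ND} V.~Nys and D.~De~Schreye. Compiling control as offline partial
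deduction. arXiv:1808.05360, 2018.

\bibitem{PR04} D.~Pedreschi and S.~Ruggieri. Bounded nondeterminism of logic
programs. \emph{Annals of Mathematics and Artificial Intelligence}
42(4):313--343, 2004.

\bibitem{PRS} D.~Pedreschi, S.~Ruggieri and J.-G. Smaus. Classes of terminating
logic programs. \emph{Theory and Practice of Logic Programming} 2(3):369--418,
2002.

\bibitem{R01} S.~Ruggieri. $\exists$-universal termination of logic programs.
\emph{Theoretical Computer Science} 254:273--296, 2001.

\bibitem{S99} J.-G. Smaus. Proving termination of input-consuming logic
programs. In \emph{Proc.\ ICLP'99}, pages 335--349. MIT Press, 1999.

\bibitem{S04} J.-G. Smaus. Termination of logic programs using various dynamic
selection rules. In \emph{Proc.\ ICLP 2004}, LNCS 3132. Springer, 2004. Also
Technical Report 203, Institut f\"ur Informatik, Universit\"at Freiburg.

\bibitem{SHK} J.-G. Smaus, P.~M. Hill and A.~King. Verifying termination and
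error-freedom of logic programs with \block\ declarations. \emph{Theory and
Practice of Logic Programming} 1(4):447--486, 2001. arXiv:cs/0006033.

\end{thebibliography}

\end{document}
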